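# On the Hardness of Learning BPE/poly: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Rajgopal and Santhanam proved unconditionally that BPE/poly cannot be weakly learned in randomized polynomial time over the uniform distribution, even with membership queries. We revisit this theorem and obtain the following.

1. (Elementary Lower Bound) We give a short, self-contained proof. It uses no PSPACE-complete language, XOR lemma or list-decoding algorithm. Its main step evaluates a weak hypothesis at two points and applies Parseval's identity.
2. (Robustness from the Same Lemmas) The argument also recovers their equivalences between models of learning for EXP/poly and PSPACE/poly.

**Keywords and phrases** Hardness of Learning, Weak Learning, Self-Reducibility, Fourier Analysis

## 1 Introduction

How much complexity theory is needed to rule out a randomized learner? A deterministic learner can be simulated and then contradicted. This fails against a randomized learner, because the hard concept must be fixed before the coins are tossed. Rajgopal and Santhanam [15] overcame the difficulty for BPE/poly with machinery that goes back to IP = PSPACE. We show that a recurrence for Hamiltonian paths and one Fourier calculation can take the place of this machinery.

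### 1.1 Unconditional Hardness of Learning

Call a language $L$ *weakly learnable* if there are a constant $k$ and a randomized polynomial-time algorithm with the following guarantee. For all large $N$, given $1^N$ and membership queries to $L$ at length $N$, it outputs with probability at least $1-1/N$ a Boolean circuit that agrees with $L$ on at least a $1/2+1/N^k$ fraction of $\{0,1\}^N$.

A polynomial-time weak learner for BPE/poly makes every language in BPE weakly learnable. This is so even if the learner is given a bound on the size of its target and allowed time polynomial in that bound. The main theorem of [15] is therefore the second sentence below.

▶ **Theorem 1.1** (cf. [15, Theorem 1.1]). *Some language in* BPE *is not weakly learnable. In particular, for no constant $k$ does a randomized polynomial-time algorithm with membership queries learn* BPE/poly *over the uniform distribution with error $1/2-1/N^k$ and failure probability $1/N$.*

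Our proof compares with earlier ones as follows.

- The proof in [15] invokes a lemma of Klivans, Kothari and Oliveira [11] to collapse PSPACE to BPP. That lemma rests on the self-correctible, downward self-reducible PSPACE-complete language that Trevisan and Vadhan [18] extracted from the interactive proof for PSPACE. We only need to put NP in BPP, and a one-line recurrence suffices.
- The lemma of [11] requires error $N^{-c}$, whereas a weak learner has error $1/2-N^{-k}$. Applying it thus takes an amplification step, such as that of Boneh and Lipton [3] based on Yao's XOR lemma. This step is left implicit in the conference version of [15]. We decode the weak hypothesis directly.
- The related circuit lower bounds of Fortnow and Klivans [4] use the theorems of Valiant and Toda on the permanent. Those of Oliveira and Santhanam [14], which cover much slower learners, use pseudorandom generators along with [11, 18]. See [5, Section 7.2] for a recent account.

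Apart from basic probability and Fourier analysis, we take three textbook facts for granted: Hamiltonian Path is NP-complete, the Schwartz–Zippel lemma holds, and arithmetic in $\mathrm{GF}(2^n)$ is efficient.

**Overview of the techniques.** We encode a polynomial $f$ by the parities of its restrictions to lines. On each line, the squared Fourier coefficients of a hypothesis form a probability distribution over candidate restrictions. For a weak hypothesis, the true restriction has noticeable weight on average. One known value of $f$ removes almost all the weight of the false candidates, and the XOR of two values of the hypothesis detects what remains. No candidate ever has to be found. Applying this to the Hamiltonian path polynomials, one size after another, puts NP in BPP. A BPE machine can then find a function that has no small hypothesis.

The overall plan of alternating learning with downward self-reduction is due to Impagliazzo and Wigderson [7], and is shared with [4, 11, 15]. The last step is Kannan's diagonalization [8]. Selecting a candidate on a line by one known value comes from Sudan, Trevisan and Vadhan [17]. Measuring Fourier weight by pairs of queries comes from Kushilevitz and Mansour [12], and interpolating along a random line from [1, 13]. Reductions helped by solved random instances are studied by Goldreich and Rothblum [6]. What we contribute is the combination of these ideas in the decoder of Lemma 2.1, and the route through NP.

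### 1.2 Robustness of Learning

For $\mathcal D\in\{\mathsf{PSPACE},\mathsf{EXP}\}$, represent concepts in $\mathcal D/\mathsf{poly}$ by circuits with oracle gates for a fixed $\mathcal D$-complete language.

▶ **Theorem 1.2** (cf. [15, Theorem 1.2 and Corollary 1.3]). *For $\mathcal D\in\{\mathsf{PSPACE},\mathsf{EXP}\}$, these three conditions are equivalent.*

1. $\mathcal D=\mathsf{BPP}$.
2. *For every $c>0$, the class $\mathcal D/\mathsf{poly}$ is PAC-learnable in polynomial time from random examples, with error $1/N^c$ and failure probability $1/(20N)$.*
3. *Every language in $\mathcal D$ is weakly learnable.*

The models in [15] are worst-case and average-case PAC-learning, each with or without membership queries. Condition 2 implies learnability in all four. Learnability in any of them implies Condition 3, since the distribution concentrated on the natural oracle circuit for a fixed $L\in\mathcal D$ is samplable. So Theorem 1.2 gives all their equivalences. We do not treat the separate results of [15] on succinct search and black-box reductions.

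## 2 Unconditional Hardness of Learning

We first prove the decoding lemma and then apply it to Hamiltonian paths. Standard facts are collected in Appendix A.

Let $\mathbb F$ be the field of size $q=2^n$, identified with $\mathbb F_2^n$. Identify a univariate polynomial $p$ of degree less than $d$ with its coefficient string in $\mathbb F_2^{nd}$. For each $t\in\mathbb F$, the map $p\mapsto p(t)$ is then $\mathbb F_2$-linear. Write $\langle\cdot,\cdot\rangle$ for the inner product modulo 2.

A *line* is a map $\ell(T)=u+Tv$, given by an arbitrary pair $u,v\in\mathbb F^m$. For a polynomial $f:\mathbb F^m\to\mathbb F$ of total degree less than $d$, define a Boolean function on $2nm+nd$ bits by

$$\mathrm{Enc}_f(\ell,r)=\langle f\circ\ell,\ r\rangle,\qquad r\in\mathbb F_2^{nd}.$$

▶ **Lemma 2.1.** *Let $0<\varepsilon\le1/2$ and $q\ge d/\varepsilon^4$. Suppose a circuit $h$ agrees with $\mathrm{Enc}_f$ on at least a $1/2+\varepsilon$ fraction of inputs. Given $h$, the parameters and an oracle for $f$, one can construct in randomized time $\mathsf{poly}(n,m,d,1/\varepsilon,|h|)$ an oracle-free circuit that, with probability at least $1-2^{-n}$, computes $f$ on every input.*

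**Proof.** For each line $\ell$, let

$$\hat h_\ell(p)=\mathbf E_r\,(-1)^{h(\ell,r)+\langle p,r\rangle},\qquad w(\ell)=\hat h_\ell(f\circ\ell)^2 .$$

By Parseval's identity, $\sum_p\hat h_\ell(p)^2=1$. The agreement assumption says that $\mathbf E_\ell\,\hat h_\ell(f\circ\ell)\ge2\varepsilon$, so $\mathbf E_\ell\, w(\ell)\ge4\varepsilon^2$. For a uniform line $\ell$ and an independent uniform $s\in\mathbb F$, put

$$W(x)=\mathbf E\,[\,w(\ell)\mid \ell(s)=x\,].$$

Call $x\in\mathbb F^m$ *good* if $W(x)\ge2\varepsilon^2$.

*Step 1: predicting bit $j$ of $f(x)$ at a good point.* Choose uniformly $z\in\mathbb F^m$, distinct $s,t\in\mathbb F$, and strings $b\in\mathbb F_2^n$ and $r\in\mathbb F_2^{nd}$. Query $f(z)$. By linearity, we can compute the string $e$ satisfying

$$\langle p,e\rangle=p(s)_j+\langle b,p(t)\rangle\qquad\text{for all }p.$$

Hardwire these values into a circuit $V$. On input $x$, it finds the line $\ell$ with $\ell(s)=x$ and $\ell(t)=z$, and outputs

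$$V(x)=h(\ell,r)\oplus h(\ell,r+e)\oplus\langle b,f(z)\rangle .$$

Fix $x$. Fourier expansion gives

$$\mathbf E_r\,(-1)^{h(\ell,r)+h(\ell,r+e)}=\sum_p\hat h_\ell(p)^2\,(-1)^{\langle p,e\rangle}.$$

Multiply by $(-1)^{\langle b,f(z)\rangle+f(x)_j}$ and average over $b$. The terms with $p(t)\ne f(z)$ vanish, leaving

$$\mathbf E_{r,b}\,(-1)^{V(x)+f(x)_j}=\sum_{p:\ p(t)=f(\ell(t))}\hat h_\ell(p)^2\,(-1)^{p(s)_j+f(x)_j}.$$

The term $p=f\circ\ell$ equals $w(\ell)$. Every other $p$ agrees with $f\circ\ell$ at no more than $d-1$ points.

The direction $(z-x)/(t-s)$ of $\ell$ is uniform and independent of $(s,t)$. Hence $(\ell,s)$ is uniform subject to $\ell(s)=x$, and given $(\ell,s)$, the element $t$ is uniform in $\mathbb F\setminus\{s\}$. Each $p\neq f\circ\ell$ thus appears in the sum with probability at most $(d-1)/(q-1)\le d/q\le\varepsilon^2$ over $t$. These terms have total weight at most 1, so

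$$\mathbf E\,(-1)^{V(x)+f(x)_j}\ \ge\ W(x)-\varepsilon^2 .$$

For good $x$, it follows that $V(x)=f(x)_j$ with probability at least $1/2+\varepsilon^2/2$. For each $j$, take the majority of $O(nm/\varepsilon^4)$ independent copies of $V$. By Fact A.1, except with probability $2^{-n-1}$, this gives a circuit $C$ that computes $f$ at every good point.

*Step 2: almost every point is good.* Let $\beta$ be the fraction of points that are not good, and let $\beta_\ell=\Pr_s[\ell(s)\text{ is not good}]$. The $q$ points of a random line are uniform and pairwise independent, so $\beta_\ell$ has mean $\beta$ and variance at most $\beta/q$. Also

$$\mathbf E_\ell\,[w(\ell)\beta_\ell]=\mathbf E_x\,[W(x)\cdot\mathbf 1_{x\text{ is not good}}]\le2\varepsilon^2\beta .$$

Since $\mathbf E_\ell\, w(\ell)\ge4\varepsilon^2$ and $0\le w\le1$, we get

$$2\varepsilon^2\beta\ \le\ \mathbf E_\ell\,[w(\ell)(\beta-\beta_\ell)]\ \le\ \mathbf E_\ell\,|\beta-\beta_\ell|\ \le\ \sqrt{\beta/q}.$$

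Therefore $\beta\le1/(4\varepsilon^4q)\le1/(4d)$.

*Step 3: interpolation.* Fix distinct nonzero $t_1,\dots,t_d\in\mathbb F$ and choose $y\in\mathbb F^m$ uniformly. For any $x$, the points $x+t_iy$ are each uniform, so all are good with probability at least $3/4$. In that case the values $C(x+t_iy)$ determine $f(x+Ty)$, and hence $f(x)$, by interpolation. Take the bitwise majority over $O(nm)$ independent hardwired choices of $y$. By Fact A.1, the result computes $f$ everywhere, except with a further probability $2^{-n-1}$. ◀

▶ **Lemma 2.2.** *There is a language $\mathsf{Ham}\in\mathsf E\cap\mathsf{PSPACE}$ whose weak learnability implies $\mathsf{NP}\subseteq\mathsf{BPP}$.*

**Proof.** Let $X$ be an $n\times n$ matrix of variables over $\mathbb F=\mathrm{GF}(2^n)$. For $1\le i\le n$, define

$$H_i(X)=\sum_{\pi\in S_i:\ \pi(i)=i}\ \prod_{a=1}^{i-1}X_{\pi(a),\pi(a+1)} .$$

This polynomial has degree $i-1$, with a distinct monomial for each directed Hamiltonian path on $\{1,\dots,i\}$ that ends at $i$. We have $H_1=1$. Grouping paths by their last edge gives

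$$H_i(X)=\sum_{j<i}X_{j,i}\,H_{i-1}\big(X^{(j)}\big),\tag{1}$$

where $X^{(j)}$ is $X$ with the indices $j$ and $i-1$ exchanged in both rows and columns.

Take $m=n^2$ and $d=i$. Then $\mathrm{Enc}_{H_i}$ has $2n^3+ni$ input bits, and different pairs $(n,i)$ give different lengths. Let $\mathsf{Ham}$ equal $\mathrm{Enc}_{H_i}$ at these lengths and be empty at all others. Enumerating permutations decides it in polynomial space and time $n!\cdot\mathsf{poly}(n)$, so $\mathsf{Ham}\in\mathsf E\cap\mathsf{PSPACE}$.

Suppose $\mathsf{Ham}$ is weakly learnable with constant $k$. Set $\varepsilon=(3n^3)^{-k}$, so that $2^n\ge n/\varepsilon^4$ for large $n$. We build circuits $C_1,\dots,C_n$ for $H_1,\dots,H_n$, starting with the constant circuit $C_1=1$.

Given $C_{i-1}$, we can evaluate $H_i$ by (1), and then $\mathrm{Enc}_{H_i}$ by interpolation along the queried line. This lets us run the learner on $\mathrm{Enc}_{H_i}$ and apply Lemma 2.1 to its hypothesis. Let $C_i$ be the resulting circuit.

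The circuit $C_{i-1}$ is used only to answer oracle queries. The size of $C_i$ is therefore bounded by one fixed polynomial in $n$, independent of $i$, and the whole construction takes polynomial time. The probability that some round fails is at most $n\,(1/(2n^3)+2^{-n})=o(1)$.

Now take a directed graph on $\{1,\dots,n\}$. Evaluate $C_n$ on a matrix with independent uniform entries at the edges and zeros elsewhere. If the graph has no Hamiltonian path ending at $n$, then $H_n$ vanishes on this matrix. If it has one, then by Schwartz–Zippel $H_n$ vanishes with probability at most $n/2^n$. This NP-complete problem is thus in BPP. ◀

**Proof of Theorem 1.1.** If $\mathsf{Ham}$ is not weakly learnable, we are done. Otherwise $\mathsf{NP}\subseteq\mathsf{BPP}$, and so $\mathsf{PH}\subseteq\mathsf{BPP}$ by Fact A.2.

Call a truth table of length $2^N$ *hard* if no circuit described by at most $2^{N/2}$ bits agrees with it on a $1/2+2^{-N/5}$ fraction of inputs or more. Hard tables exist: by Hoeffding's inequality and a union bound, a random table fails to be hard with probability at most

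$$2^{2^{N/2}+1}\exp\big(-2\cdot2^{3N/5}\big)<1.$$

Let $L$ be the language given at each length by the lexicographically first hard table. Thus $x\in L$ if and only if there is a hard table $T$ of length $2^{|x|}$ such that $T(x)=1$ and no earlier table is hard. Hardness is a coNP property of the table, so

$$\{(x,1^{2^{|x|}}):x\in L\}\in\mathsf{PH}\subseteq\mathsf{BPP}.$$

Hence $L\in\mathsf{BPE}$. By construction, polynomial-size circuits cannot achieve inverse-polynomial advantage on $L$ at large lengths. So $L$ is not weakly learnable. ◀

▶ Remark 2.3. The theorem also rules out learners with equivalence queries. To simulate such a query, test the proposed circuit on $N$ random inputs. Return a counterexample if one is found, and otherwise stop and output the circuit. A circuit with error above $1/4$ passes with probability at most $(3/4)^N$.

Likewise, the success probability $1-1/N$ may be lowered to any inverse polynomial. One repeats the learner and keeps the hypothesis that does best on a fresh sample of polynomial size.

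## 3 Robustness of Learning

The two lemmas of Section 2 also give the equivalences for PSPACE/poly and EXP/poly.

**Proof of Theorem 1.2.**

$(1)\Rightarrow(2)$: Since $\mathsf{BPP}\subseteq\mathsf{P/poly}$, a concept of size $s$ has an ordinary circuit of size $\mathsf{poly}(N,s)$. Since $\mathsf{NP}\subseteq\mathcal D=\mathsf{BPP}$, we can find a circuit of that size consistent with a given sample in randomized polynomial time, with exponentially small failure probability. By Fact A.3, this is a PAC-learner.

$(2)\Rightarrow(3)$: Membership queries simulate uniform random examples.

$(3)\Rightarrow(1)$: As $\mathsf{Ham}\in\mathcal D$, Lemma 2.2 and Fact A.2 give $\mathsf{PH}\subseteq\mathsf{BPP}$. Fix $L\in\mathcal D$ and consider its multilinear extension over $\mathrm{GF}(2^n)$,

$$f_n(x)=\sum_{a\in L\cap\{0,1\}^n}\ \prod_{j=1}^n(1+x_j+a_j).$$

With $m=n$ and $d=n+1$, the function $\mathrm{Enc}_{f_n}$ has $3n^2+n$ input bits. It is computable in polynomial space with length-$n$ queries to $L$. These functions therefore form a language in $\mathcal D$, which is weakly learnable.

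Applying Lemma 2.1 to a successful hypothesis shows that $f_n$ has polynomial-size circuits. So does $L$, which agrees with $f_n$ on $\{0,1\}^n$. Thus $\mathcal D\subseteq\mathsf{P/poly}$, and Fact A.4 gives $\mathcal D=\Sigma_2^p\subseteq\mathsf{BPP}\subseteq\mathcal D$. ◀

## A Preliminaries

### A.1 Facts Used for Theorem 1.1

We write $\mathsf E=\mathsf{DTIME}[2^{O(N)}]$ and $\mathsf{BPE}=\mathsf{BPTIME}[2^{O(N)}]$. The three textbook facts from the introduction are used in these forms.

- Deciding whether a directed graph has a Hamiltonian path ending at a given vertex is NP-complete. This follows from the cycle version [9] by splitting a vertex.
- A nonzero polynomial of total degree at most $d$ over $\mathbb F$ vanishes at a uniform point with probability at most $d/|\mathbb F|$ (Schwartz–Zippel).
- An irreducible polynomial of degree $n$ over $\mathbb F_2$ can be found deterministically in time $\mathsf{poly}(n)$ [16]. This fixes our representation of $\mathrm{GF}(2^n)$.

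▶ **Fact A.1.** *Let $S\subseteq\mathbb F^m$. Suppose that for each $x\in S$ and $j\le n$, bit $j$ of the output of a random circuit equals $f(x)_j$ with probability at least $1/2+\gamma$. Then the bitwise majority of $K=O(nm/\gamma^2)$ independent copies computes $f$ on all of $S$, except with probability $2^{-n-1}$.*

**Proof.** By Hoeffding's inequality and a union bound, the failure probability is at most $n2^{nm}\exp(-2\gamma^2K)$. ◀

▶ **Fact A.2** (see [19]). *If $\mathsf{NP}\subseteq\mathsf{BPP}$, then $\mathsf{PH}\subseteq\mathsf{BPP}$.*

**Proof.** BPP is closed under complement, so it suffices to decide $\exists y\,R(x,y)$ in BPP, where $R\in\mathsf{BPP}$ and $y$ has a fixed polynomial length. Reduce the error of the algorithm for $R$ to $2^{-|y|-4}$ and fix its coins at random. With probability at least $15/16$, it is now correct on $(x,y)$ for every $y$. Whether it accepts for some $y$ is an NP question about $x$ and the coins, which we can answer with error at most $1/16$. ◀

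### A.2 Facts Used Only for Theorem 1.2

▶ **Fact A.3** (Occam's razor [2]). *Let $\mathcal H$ be a finite set of hypotheses. Draw at least $(\ln|\mathcal H|+\ln(1/\delta))/\varepsilon$ independent labeled examples from any distribution. With probability at least $1-\delta$, every hypothesis in $\mathcal H$ consistent with them has error at most $\varepsilon$.*

▶ **Fact A.4** ([10]; the case of EXP is due to Meyer). *For $\mathcal D\in\{\mathsf{PSPACE},\mathsf{EXP}\}$, if $\mathcal D\subseteq\mathsf{P/poly}$ then $\mathcal D=\Sigma_2^p$.*
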